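# Tight Rates for FedLADA with Exact Gradients: The Cost of Averaging Local Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLADA runs AMSGrad on the clients and averages their running maxima on the server. Its nonconvex guarantee contains a term of order $d/T$ that no learning rate reduces, where $d$ is the dimension and $T$ is the number of rounds. We determine how far this term can be improved. Take exact gradients, full participation of $m$ clients, and a fixed stabilizer below the scale of the gradients and their heterogeneity. We prove that the worst-case average squared gradient norm of optimally tuned FedLADA is
$$\Theta\big(\min\{m^{1/2},\,T^{1/3},\,d^{1/3}\}/T\big).$$
The lower bound holds for every number of local steps, every amended weight, every constant local learning rate, and every constant global learning rate of at least one. The loss is caused by the averaging and disappears if the server takes a maximum instead. For smooth sample losses, our upper bound also covers stochastic gradients and partial participation, and gives a linear speedup with no explicit dependence on $d$.

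## 1 Introduction

Federated learning trains a shared model through local updates on many clients [2]. When the local optimizer is adaptive, the clients must also agree on a preconditioner, since unsynchronized second moments can cause divergence [10]. FedLADA, due to Sun et al. [1], lets each client update an AMSGrad maximum during the round. The server then averages these maxima. A momentum-like amended term counters client drift.

The analysis in [1] pays for changes of the preconditioner one coordinate at a time. The resulting term is proportional to $d/T$, and it is dominated by the advertised rate $1/\sqrt{SKT}$ only for $T\gtrsim d^2SK$. Here $S$ clients are active per round and each takes $K$ local steps. In its comparison with FedAdam, [1] also reports that a large $S$ does not harm the lower-order terms. We ask whether the dimension is needed, and whether more clients are harmless.

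The answers depend on a bias that is present even for $K=1$. A client whose gradient exceeds the shared scale has its update shortened. If few clients do this in a given coordinate, the average raises the scale slowly, and the bias persists. Meanwhile the model moves and exposes new coordinates.

Our contributions are as follows.

- **Upper bound.** For smooth sample losses and small steps, we replace the $d/T$ term by a term that is quadratic in the step size and bounded uniformly in $d$ (Theorem 3.5).
- **Lower bound.** With exact gradients, full participation and an active preconditioner, we match this bound for all constant tunings with global learning rate at least one (Theorem 3.6). The optimal dimension factor is $d^{1/3}$. In high dimension and over long horizons, the error grows like $\sqrt m$.
- **Cause.** In the same setting, synchronizing by a maximum gives $O(1/T)$ uniformly in $m$ and $d$ (Proposition 4.1).

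## 2 Related Work

**Federated Learning.** Local steps on heterogeneous data cause client drift [3]. For local SGD, drift forces a $T^{-2/3}$ term [6], [7]. Client-level momentum [4], on which the amended term is modeled, avoids heterogeneity terms when the local steps are small [5]. Drift of this kind vanishes for $K=1$ and can be suppressed by a small local and a large global learning rate. Neither remedy removes the bias studied here.

**Adaptive Optimization.** Nonconvex analyses of AMSGrad [8] and its federated variants bound the total variation of the preconditioner and incur a factor of $d$ [9], [10], [11], [1]. Cheng and Glasgow [13] analyze a clipped local Adam on homogeneous data. The closest negative results are due to Chen et al. [10] and Wang et al. [12], who show that client-specific preconditioners can prevent convergence to a stationary point. FedLADA synchronizes its preconditioner, so those examples do not apply. Patitucci and Mokhtari [14] prove a dimension-dependent lower bound for the sign-like limit of LaProp on one machine. The bias of clipping at a fixed threshold is characterized in [15]. We know of no earlier matching bounds in $d$ or $m$ for a synchronized local adaptive method.

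Our proofs borrow the auxiliary momentum sequence from [17], [1]. Revealing fresh coordinates through smooth gates is a familiar device in oracle lower bounds [16]. We use no theorem of [1].

## 3 Methodology

### 3.1 Preliminary and Notations

We minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E_\xi F_i(x,\xi)$ and $F(x^0)-\inf F\le\Delta$. Norms of vectors are Euclidean unless indicated, and other vector operations are coordinatewise. The **exact setting** means exact gradients and $S=m$.

### 3.2 FedLADA Algorithm

Initialize $\mathbf v^0=\epsilon_v^2\mathbf 1$ and $g_a^0=0$. In round $t$, a uniformly random set $\mathcal S^t$ of $S$ clients is chosen. Each starts from $x_{i,0}=x^t$, $\mathbf m_{i,0}=\mathbf v_{i,0}=0$ and $\hat{\mathbf v}_{i,0}=\mathbf v^t$. For $\tau=1,\dots,K$, it draws a fresh sample and computes
$$
\begin{aligned}
g_{i,\tau}&=\nabla F_i(x_{i,\tau-1},\xi_{i,\tau}),&
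\mathbf m_{i,\tau}&=\beta_1\mathbf m_{i,\tau-1}+(1-\beta_1)g_{i,\tau},\\
\mathbf v_{i,\tau}&=\beta_2\mathbf v_{i,\tau-1}+(1-\beta_2)g_{i,\tau}^2,&
\hat{\mathbf v}_{i,\tau}&=\max(\hat{\mathbf v}_{i,\tau-1},\mathbf v_{i,\tau}),
\end{aligned}
$$
$$x_{i,\tau}=x_{i,\tau-1}-\eta_l\big(\alpha\,\mathbf m_{i,\tau}/\sqrt{\hat{\mathbf v}_{i,\tau}}+(1-\alpha)g_a^t\big).$$
The server sets
$$\mathbf v^{t+1}=\frac1S\sum_{i\in\mathcal S^t}\hat{\mathbf v}_{i,K},\qquad x^{t+1}=x^t+\frac{\eta_g}{S}\sum_{i\in\mathcal S^t}(x_{i,K}-x^t),\qquad g_a^{t+1}=\frac{x^t-x^{t+1}}{\eta_g\eta_lK}.$$

Throughout, $\alpha\in(0,1]$, $\beta_1,\beta_2\in[0,1)$, $\eta_l>0$ and $\eta_g\ge1$. The pseudocode in [1] leaves $\mathbf v_{i,0}$ unspecified. We take it to be zero, which agrees with the factor $1-\beta_2^K$ in the analysis there.

Put $Z_\tau=\sum_{k=1}^\tau(1-\beta_1^k)$ and $Z=Z_K$. The effective step size and the normalized stabilizer are
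$$\gamma=\frac{\eta_g\eta_lZ}{\epsilon_v},\qquad \ell_0=\frac{\epsilon_v}{\sqrt{1-\beta_2^K}}.$$

### 3.3 Convergence Analysis

**Assumption 3.1** (Smoothness). Every $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 3.2** (Bounded variance). Stochastic gradients are unbiased and have variance at most $\sigma_l^2$.

**Assumption 3.3** (Bounded gradients). $\|\nabla F_i(x,\xi)\|_\infty\le G$.

**Assumption 3.4** (Bounded heterogeneity). $\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_g$.

With exact gradients, these are the assumptions of [1]. With noise, Assumption 3.1 is stronger, because [1] requires smoothness only of $F_i$. Define
$$\chi=\max\{1,G/\ell_0\},\qquad\sigma^2=\sigma_l^2+\sigma_g^2,\qquad\varsigma^2=\frac{\sigma_l^2}{SK}+\frac{\sigma_g^2}{S},\qquad\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|^2 .$$

**Theorem 3.5** (Upper bound). *Let Assumptions 3.1–3.4 hold and let $K(1-\beta_2)\le\kappa$. There are $c,C>0$, depending only on $\kappa$, such that $\gamma L\le c\alpha/\chi$ implies*
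$$\mathcal E_T\le C\chi\left[\frac{\Delta}{\gamma T}+\gamma L\varsigma^2+\frac{\sigma^2}{T}+\Big(\frac{\alpha\gamma L}{\eta_g}\Big)^2\sigma^2+(\gamma L)^2\min\Big\{\sigma^2,\frac{dG^2}{T}\Big\}\right].\tag{1}$$
*In the exact setting, $\varsigma$ may be replaced by zero. If in addition $\gamma L\le c/\sqrt m$, the last term may be omitted.*

**Theorem 3.6** (Lower bound). *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$C\ell_0\le G,\qquad C\ell_0\le\sigma_g\le\sqrt{L\Delta},\tag{2}$$
*and that*
$$\Lambda:=\min\left\{\sqrt m,\ \Big(\frac{\sigma_g^2T}{L\Delta}\Big)^{1/3},\ \Big(\frac{d\ell_0^2}{L\Delta}\Big)^{1/3}\right\}\ge C .$$
*For every choice of $K,\alpha,\beta_1,\beta_2,\eta_l$ and $\eta_g\ge1$, some instance in the exact setting satisfies Assumptions 3.1–3.4, has initial gap at most $\Delta$, and gives*
$$\mathcal E_T\ge c\,L\Delta\,\Lambda/T .$$

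**Corollary 3.7.** *Fix $L,\Delta,\sigma_g,G,K,\beta_1,\beta_2,\epsilon_v$ satisfying (2). In the exact setting,*
$$\inf_{\alpha,\ \eta_l,\ \eta_g\ge1}\ \sup_{\text{instances}}\ \mathcal E_T=\Theta\left(\frac{\min\{m^{1/2},T^{1/3},d^{1/3}\}}{T}\right).$$

*Proof.* Let $\Lambda_0$ be the minimum in the numerator. For the upper bound, fix any $\alpha$ and use (1) with $\eta_g=\sqrt T$ and $\gamma L=c\alpha/(\chi\Lambda_0)$. If $\Lambda_0=\sqrt m$, the last term is omitted. Otherwise it is $O(\min\{T,d\}/(\Lambda_0^2T))=O(\Lambda_0/T)$.

The lower bound is Theorem 3.6 when $\Lambda\ge C$. Otherwise $\Lambda_0$ is bounded, and any instance with $\|\nabla F(x^0)\|=\ell_0$ suffices. ∎

**Remark 3.8** (Linear speedup). Take
$$\gamma=\min\left\{\frac{c\alpha}{\chi L},\ \Big(\frac{\Delta}{L\varsigma^2T}\Big)^{1/2},\ \Big(\frac{\Delta}{L^2\sigma^2T}\Big)^{1/3}\right\}.$$
For any $\eta_g\ge1$, (1) gives
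$$\mathcal E_T=O\left(\varsigma\sqrt{\frac{L\Delta}{T}}+\Big(\frac{L\Delta\sigma}{T}\Big)^{2/3}+\frac{L\Delta+\sigma^2}{T}\right),$$
with a constant depending only on $\alpha,\chi,\kappa$. For $\sigma_g=0$, the $1/\sqrt{SKT}$ term dominates once $T\gtrsim(SK)^3$, whatever the dimension. For $\sigma_g>0$, Theorem 3.6 shows that a bound uniform in $m$ and $d$ cannot omit the middle term. The part $\sigma_g^2/S$ of $\varsigma^2$, which is absent from the rate in [1], is the usual order of the client-sampling variance.

**Remark 3.9** (Scope). Some condition like (2) is necessary: if $\ell_0\ge G$, the preconditioner never changes. When $\chi$ is bounded, the two theorems also match in $L$, $\Delta$, $\sigma_g$ and $G$ under the hypotheses of Theorem 3.6. We do not claim that the dependence on $\chi$ is tight. The lower bound uses nonconvex clients and concerns the average over the models $x^t$, rather than the best iterate or the auxiliary sequence used in [1].

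## 4 Discussion: Mean vs. Maximum

The hard instance has $n$ groups of clients. Each group has a gradient of order one in its own coordinate, balanced by small gradients on the other clients. Averaging raises that coordinate's scale by about $1/n$ per round. For about $n$ rounds, each of the $n$ coordinates therefore carries a bias of order $1/n$, and the total squared bias is of order one.

Smoothness allows the large gradients to move to a fresh block of coordinates whenever the model travels a unit distance. A descent budget of order one can pay for $\sqrt n$ such moves, unless the step size is so small that descent is already slow. The construction uses $n$ groups, $n^{3/2}$ rounds and $n^{3/2}$ coordinates. These three requirements give the three terms of Corollary 3.7.

A maximum responds to a single client immediately, and this removes the effect.

**Proposition 4.1.** *In the exact setting, replace the server's average of second moments by $\mathbf v^{t+1}=\max_i\hat{\mathbf v}_{i,K}$. Under the first two sentences of Theorem 3.5, (1) holds with $\varsigma=0$ and without its last term, for all $m$ and $d$. In particular, $\gamma L=c\alpha/\chi$ and $\eta_g=\sqrt T$ give $\mathcal E_T=O((L\Delta+\sigma_g^2)/T)$ for fixed $\alpha,\chi,\kappa$.*

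## 5 Conclusions

With exact gradients, full participation and an active preconditioner, the dimension factor in the $1/T$ rate of FedLADA can be lowered from $d$ to $d^{1/3}$, and no further. The best rate uniform in dimension and number of clients is $T^{-2/3}$. The amended weight cannot improve these orders, but a different synchronization rule can. The tight dependence on $G/\epsilon_v$, and the corresponding question for noise without smooth sample losses, remain open.

## Appendix A: Proofs

### A.1 Preliminary lemmas

Write $\beta=1-\alpha$, $h=\alpha\gamma$ and $u^t=x^t-x^{t-1}$, with $u^0=0$. Define the server's *level* and client $i$'s *record* by
$$\ell^t=\sqrt{\frac{\mathbf v^t}{1-\beta_2^K}},\qquad a_i=\max_{\tau\le K}\sqrt{\frac{\mathbf v_{i,\tau}}{1-\beta_2^K}} .$$
Let $P^t=\ell_0/\ell^t$ and $Q_{i,\tau}=\sqrt{\mathbf v^t/\hat{\mathbf v}_{i,\tau}}$. Then
$$1\ge Q_{i,1}\ge\dots\ge Q_{i,K}=\ell^t/\max(\ell^t,a_i).$$
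With $q_i=Z^{-1}\sum_\tau Q_{i,\tau}\mathbf m_{i,\tau}$, the algorithm becomes
$$x_{i,\tau}=x^t+\frac{\tau\beta}{K\eta_g}u^t-\frac{h}{\eta_gZ}P^t\sum_{k\le\tau}Q_{i,k}\mathbf m_{i,k},\tag{3}$$
$$u^{t+1}=\beta u^t-hp^t,\qquad p^t=P^t\frac1S\sum_{i\in\mathcal S^t}q_i,\qquad(\ell^{t+1})^2=\frac1S\sum_{i\in\mathcal S^t}\max(\ell^t,a_i)^2.\tag{4}$$

The weights $w_k=(1-\beta_1^{K-k+1})/Z$ sum to one, and $Z^{-1}\sum_\tau\mathbf m_{i,\tau}=\sum_kw_kg_{i,k}$. In each coordinate, the last term of (3) has absolute value at most
$$\frac h{\eta_g}\sum_{k\le\tau}w_k|g_{i,k}|.\tag{5}$$
Since $(1-\beta_1^k)/k$ is nonincreasing in $k$,
$$w_k\le\frac2K,\qquad\frac{Z_\tau}{Z}\ge\frac{\tau(\tau+1)}{K(K+1)}.\tag{6}$$

**Lemma A.1.** *Fix a client and a coordinate, and let $\bar g^2=K^{-1}\sum_kg_k^2$.*

*(a) The record $a$ is a norm of $(g_1,\dots,g_K)$. It satisfies $a\le\max_k|g_k|$ and $\bar g^2/2\le a^2\le(1+K(1-\beta_2))\bar g^2$.*

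*(b) $|q-\sum_kw_kg_k|\le2(a-\ell^t)_+$.*

*(c) $|q|\le\frac2K\max_\tau|\sum_{k\le\tau}g_k|$.*

*Proof.* (a) The record is a maximum of weighted Euclidean seminorms whose weights sum to at most one. Put $s=K(1-\beta_2)$, so that $s/(1+s)\le1-\beta_2^K\le\min\{1,s\}$. The upper bound follows from $\mathbf v_\tau\le s\bar g^2$. For the lower bound,
$$s\bar g^2=\mathbf v_K+(1-\beta_2)\sum_{\tau<K}\mathbf v_\tau\le(1+s)(1-\beta_2^K)a^2\le2sa^2.$$

(b) The difference is at most $(1-Q_K)\sum_kw_k|g_k|$. By (6) and part (a), $\sum_kw_k|g_k|\le\sqrt2\,\bar g\le2a$.

(c) Summation by parts gives $|\sum_kc_kx_k|\le c_1\max_\tau|\sum_{k\le\tau}x_k|$ for nonincreasing $c_k\ge0$. Apply this first with $c_k=Q_k$. Then apply it to $\sum_{k\le\tau}\mathbf m_k=\sum_{k\le\tau}(1-\beta_1^{\tau-k+1})g_k$, and use (6). ∎

In particular, $\ell_0\le\ell^t\le\max\{\ell_0,G\}$ and $1/\chi\le P^t\le1$.

### A.2 Proof of Theorem 3.5

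In this subsection, $\lesssim$ and $C$ hide constants that depend only on $\kappa$. Put $\theta=\gamma L$ and $\lambda=C_1\theta$, where $C_1\ge1$ is chosen at the end. The hidden constants do not depend on $C_1$. We take $c$ small enough that $\lambda\le\alpha/2$.

Define
$$z^t=x^t+\frac\beta\alpha u^t,\qquad\bar z^{t+1}=(1-\lambda)\bar z^t+\lambda z^{t+1},\qquad\bar z^0=x^0.$$
By (4), $z^{t+1}=z^t-\gamma p^t$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. Define the local run for every client, whether or not it is sampled. Quantities without a client index refer to a uniformly random client. Set
$$X^t=(a-\ell^t)_+,\qquad b^t=\mathbb E_tX^t,\qquad\bar p^t=\mathbb E_tp^t,\qquad D_t^2=\max_{i,\tau}\mathbb E_t\|x_{i,\tau}-x^t\|^2,$$
$$\rho_t^2=L^2\big(D_t^2+\|z^t-x^t\|^2+\|z^t-\bar z^t\|^2\big).$$
Let $\mathcal G,\mathcal P,\mathcal V,\mathcal R,\mathcal B$ be the sums over $t<T$ of the expectations of, respectively,
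$$\|\nabla F(z^t)\|^2,\qquad\|\bar p^t\|^2,\qquad\|p^t-\bar p^t\|^2,\qquad\rho_t^2,\qquad\|b^t\|^2.$$
All five are finite by Assumption 3.3.

#### A.2.1 Descent and variance

Let $\bar q=\mathbb E_tq$, so that $\bar p^t=P^t\bar q$. Lemma A.1(b) gives $\|\bar q-\nabla F(z^t)\|\lesssim\|b^t\|+\rho_t$. Writing $\|x\|_P^2=\langle x,Px\rangle$, we have
$$2\langle\nabla F,P\bar q\rangle=\|\nabla F\|_P^2+\|\bar q\|_P^2-\|\nabla F-\bar q\|_P^2,\qquad\|P\bar q\|^2\le\|\bar q\|_P^2.$$
Smoothness along $z^{t+1}=z^t-\gamma p^t$ and $\theta\le1/2$ therefore yield
$$\mathcal G/\chi+\mathcal P/2\le2\Delta/\gamma+\theta\mathcal V+C(\mathcal B+\mathcal R).\tag{7}$$

The clients' noises are independent and sampling is without replacement, so $\mathbb E_t\|p^t-\bar p^t\|^2\le\mathbb E_t\|q\|^2/S$. In Lemma A.1(c), split each gradient into its conditional mean and a martingale difference. Doob's $L^2$ inequality, applied in each coordinate, gives
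$$\mathbb E_t\|q\|^2\lesssim\sigma_l^2/K+\sigma_g^2+\|\nabla F(z^t)\|^2+\rho_t^2.$$
Hence
$$\mathcal V\lesssim T\varsigma^2+\mathcal G+\mathcal R.\tag{8}$$
In the exact setting, $\mathcal V=0$.

#### A.2.2 Bounding $\mathcal R$

Unrolling the recursions gives
$$z^t-\bar z^t=-\gamma\sum_{k=1}^t(1-\lambda)^kp^{t-k},\qquad z^t-x^t=-\gamma\sum_{k=1}^t\beta^kp^{t-k},\qquad u^t=-\gamma\sum_{k=1}^t\alpha\beta^{k-1}p^{t-k}.$$
In each sum, both the coefficients and their squares add up to at most $1/\lambda$. Apply Young's convolution inequality to $\bar p$, and martingale orthogonality to $p-\bar p$. For each of the three sequences, the expected sum of squared norms is then at most $2\gamma^2(\mathcal P/\lambda^2+\mathcal V/\lambda)$.

By (3) and (5),
$$D_t\le\|u^t\|+\frac h{\eta_g}\big(\sigma_l+\sigma_g+\|\nabla F(x^t)\|+LD_t\big).$$
Since $hL\le\theta$ is small, these estimates give
$$\mathcal R\lesssim\mathcal P/C_1^2+\theta\mathcal V+\theta^2\mathcal G+T(hL/\eta_g)^2\sigma^2.\tag{9}$$

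#### A.2.3 Bounding $\mathcal B$

Let $A(x)\in\mathbb R^d$ be the record of a uniformly random client whose $K$ stochastic gradients are all evaluated at $x$. Couple such records by using the same client and the same samples. Lemma A.1(a) and Assumption 3.1 give
$$\mathbb E\|A(x)-A(x')\|^2\lesssim L^2\|x-x'\|^2,\qquad\mathbb E_t\|a-A(\bar z^t)\|^2\lesssim\rho_t^2.\tag{10}$$
Our potential is
$$\Psi(x,\ell)=\mathbb E\|(A(x)-\ell)_+\|^2,\qquad\Psi_t=\Psi(\bar z^t,\ell^t).$$
Let $Y=(A(\bar z^t)-\ell^t)_+$ be coupled with $X^t$ as above, and put $\tilde b^t=\mathbb E_tY$. By (10), $\|b^t-\tilde b^t\|\lesssim\rho_t$.

*Raising the level.* By (4) and Jensen's inequality, $\ell^{t+1}\ge\ell^t+S^{-1}\sum_{i\in\mathcal S^t}X_i^t$. Let $Y'$ be a copy of $Y$ that is independent of round $t$. Convexity gives
$$\mathbb E_t\Psi(\bar z^t,\ell^{t+1})\le\mathbb E_t\|(Y'-X^t)_+\|^2 .$$
In a single coordinate, the map $s\mapsto(Y'-s)_+^2$ is $2Y'$-Lipschitz on $s\ge0$. By symmetry, $\mathbb E_t(Y'-Y)_+^2$ equals the variance of $Y$. Therefore
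$$\mathbb E_t(Y'-X^t)_+^2\le\mathbb E_tY^2-(\tilde b^t)^2+2\tilde b^t\,\mathbb E_t|X^t-Y|.$$
Summing over coordinates and using (10), we obtain
$$\mathbb E_t\Psi(\bar z^t,\ell^{t+1})\le\Psi_t-\tfrac12\|\tilde b^t\|^2+C\rho_t^2.\tag{11}$$

*Moving the point.* By (10), $\sqrt\Psi$ is $CL$-Lipschitz in $x$. Also,
$$L\|\bar z^{t+1}-\bar z^t\|=\frac{\lambda L}{1-\lambda}\|z^{t+1}-\bar z^{t+1}\|\le2\lambda\rho_{t+1},$$
and $\Psi(\bar z^t,\ell^{t+1})\le\Psi_t$. Thus
$$\Psi_{t+1}\le\Psi(\bar z^t,\ell^{t+1})+\lambda^2\Psi_t+C\rho_{t+1}^2.\tag{12}$$

Sum (11) over $t<T$ and (12) over $t<T-1$. Since $\Psi_0\lesssim\sigma^2+L\Delta$,
$$\sum_{t<T}\mathbb E\|\tilde b^t\|^2\lesssim\sigma^2+L\Delta+\mathcal R+\lambda^2\sum_{t<T}\mathbb E\Psi_t.\tag{13}$$

There are three bounds on the last sum.

1. Lemma A.1(a) gives $\Psi_t\lesssim\sigma^2+\|\nabla F(z^t)\|^2+\rho_t^2$.
2. By (10), $\Psi_t\lesssim\mathbb E_t\|X^t\|^2+\rho_t^2$. By (4), $\mathbb E_t\|X^t\|^2\le\mathbb E_t\|\ell^{t+1}\|^2-\|\ell^t\|^2$. The expectations of these differences sum to at most $dG^2$.
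3. In the exact setting, $Y$ takes $m$ equally likely nonnegative values, so $\Psi_t\le m\|\tilde b^t\|^2$.

The first two bounds imply
$$\mathcal B\lesssim\sigma^2+L\Delta+\mathcal R+\lambda^2\mathcal G+\lambda^2\min\{T\sigma^2,dG^2\}.\tag{14}$$
If the third applies and $\lambda^2m$ is small, the last sum in (13) is absorbed by the left side. In that case $\mathcal B\lesssim\sigma^2+L\Delta+\mathcal R$.

#### A.2.4 Combining the bounds

Substitute (8) into (9), and then substitute (8), (9) and (14) into (7). Choose $C_1$ large enough to absorb the multiple of $\mathcal P/C_1^2$. Then choose $c$ small enough to absorb $C(\theta+\lambda^2)\mathcal G$ into $\mathcal G/\chi$.

It follows that $\mathcal G/\chi+\mathcal P$ is at most a constant times $T$ times the bracket in (1). By (8) and (9), the same holds for $\mathcal R$. Finally, $T\mathcal E_T\le2\mathcal G+2\mathcal R$. The two claims for the exact setting follow from $\mathcal V=0$ and the third bound above. ∎

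### A.3 Proof of Proposition 4.1

With the maximum rule, $\ell^t$ dominates every record of round $t-1$. Hence $X_i^t\le|a_i^t-a_i^{t-1}|$ for $t\ge1$. Compare these two records with $A(\bar z^t)$ and $A(\bar z^{t-1})$. By (10), $\|b^t\|^2\lesssim\rho_t^2+\rho_{t-1}^2$. Also, $\|b^0\|^2\lesssim\Psi_0+\rho_0^2$.

Thus $\mathcal B\lesssim\sigma^2+L\Delta+\mathcal R$. Estimates (7) and (9) are unchanged and $\mathcal V=0$, so Section A.2.4 completes the proof. ∎

### A.4 Proof of Theorem 3.6

We first prove a normalized statement.

**Lemma A.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\ell_0=1$, let $r\ge7$ and $B\ge1$ be integers, let $m\ge10^4r^2$, and put $T_1=24Br^3$. For every tuning, some instance in the exact setting has*

- *smoothness, heterogeneity and $\ell_\infty$ gradient bounds at most $C_0$,*
- *initial gap at most $C_0B$ and dimension at most $C_0Br^3$,*
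- *$\sum_{t<T_1}\|\nabla F(x^t)\|^2\ge c_0Br$.*

Put $H(t)=\gamma(1-\beta^t)$ for $t\ge1$ and $H(0)=0$. This sequence is nondecreasing and concave, and $H(t+1)=\beta H(t)+h$. By (4),
$$x^t-x^0=-\sum_{t'<t}H(t-t')\,p^{t'}.\tag{15}$$
We call $-p^t$ the *force*. If a client's gradients in some coordinate are bounded by one, then $Q=1$ there and the client does not raise the level. Let $f_\mu$ be the Huber function with $f_\mu(0)=0$ and $f_\mu'(x)=\max\{-\mu,\min\{\mu,x\}\}$.

The following three cases cover all tunings.

#### A.4.1 Slow descent: $H(r)\le1/r$

Give every client the loss $\sum_{j\le B}f_1(x_j)$ and start at $x^0=2\cdot\mathbf 1$. All forces are bounded by one. By (15), each coordinate moves by at most $rH(r)\le1$ during the first $r$ rounds. Thus $\|\nabla F(x^t)\|^2=B$ for $t<r$.

#### A.4.2 Large local drift: $H(r)>1/r$, $K\ge2$ and $h/\eta_g>1/(80r)$

Fix two smooth functions with bounded first and second derivatives:

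- an even function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=0$ and $\varphi(s)=1$ for $|s|\ge1$;
- a bounded function $\zeta\ge0$ with $-1\le\zeta'\le0$ everywhere and $\zeta'=-1$ on $[-4,4]$.

Put $\delta=h/(16\eta_g)$ and $\mu=c_1/r$, where $c_1\le1/1280$ is a small absolute constant. Then $\mu\le\delta$. On $\mathbb R^2$, define
$$F(x)=\mu\delta\,\varphi(x_1/\delta)\,\zeta(x_2/\delta)+f_{\mu/18}(x_2).$$
Pair the clients and give each pair the losses $F\pm x_1/2$. An unpaired client receives $F$. Start at the origin, which minimizes $F$. The smoothness, gradient and heterogeneity bounds are absolute constants.

For small $c_1$, the first gradient coordinate of a paired client has fixed sign and magnitude in $[1/4,3/4]$. No level changes. By symmetry, $x_1^t=0$, so $\nabla F(x^t)=(0,f'_{\mu/18}(x_2^t))$.

By (3) and (6), a paired client has $|(x_{i,\tau})_1|\ge\delta$ for $\tau\ge K/2$. The gradients evaluated at these points have total weight $Z_{\lfloor K/2\rfloor}/Z\ge1/6$.

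Call round $t$ *small* if $|x_2^t|<\mu/18$. The force in the second coordinate is always at least $-\mu/18$. Suppose rounds $t-1$ and $t$ are both small, with $x^{-1}=x^0$. By (3) and (5), every query of round $t$ has $|x_2|\le3\delta+32\mu\delta\le4\delta$. At least two thirds of the clients are paired, so the force is at least
$$\frac23\cdot\frac\mu6-\frac\mu{18}=\frac\mu{18}.$$

Suppose fewer than $T_1/1000$ of the first $T_1$ rounds fail to be small. Then the last bound holds in all but at most $T_1/500$ rounds, and some $t\in[T_1/2,T_1)$ is small. By (15) and concavity,
$$x_2^t\ge\frac\mu{18}\,T_1H(T_1)\Big(\frac18-\frac1{250}\Big)>\frac\mu{18},$$
because $T_1H(T_1)\ge24r^2$. This is a contradiction. Hence the sum of squared gradient norms is at least $(T_1/1000)(\mu/18)^2\ge c_0Br$.

#### A.4.3 Averaging bias: $H(r)>1/r$, and either $K=1$ or $h/\eta_g\le1/(80r)$

**Construction.** Put
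$$M=r^2,\qquad n=10^4M,\qquad N=Br,$$
$$g_0=(H(T_1)r^3)^{-1/2},\qquad\nu=g_0H(T_1),\qquad W=\nu M.$$
Then
$$T_1=24NM,\qquad g_0\le1/r,\qquad W\ge1,\qquad g_0W=1/r,\qquad g_0\nu=r^{-3}.$$

The variables are a scalar *clock* $y$ and blocks $x_1,\dots,x_N\in\mathbb R^n$, all initially zero. Let $U$ have derivative $-g_0$ on $(-\infty,2\nu T_1]$. Beyond that point, let the derivative rise with slope one until it reaches zero, and then stay zero. With $\mu=10^{-7}/n$, set
$$F=U(y)+\sum_{s\le N}\sum_{j\le n}f_\mu(x_{s,j}).$$
The initial gap is at most $2g_0\nu T_1+g_0^2/2\le49B$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^n$. Fix a smooth cutoff $\psi$ that equals one on $[0,1]$ and zero on $[4,\infty)$. Define
$$\phi_j(x)=4(\Pi x)_j\,\psi(\|\Pi x\|^2).$$
These functions sum to zero. Their values, gradients and Hessians are bounded independently of $n$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that is supported on $[0,3]$, equals one on $[1,2]$, and has $|\omega'|\le2$. Define the gates
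$$\omega_s(y)=\omega\big((y-Y_s)/W\big),\qquad Y_s=\nu T_1/8+3(s-1)W.$$
Their supports lie in $[\nu T_1/8,\nu T_1/4]$ and have disjoint interiors.

Form $n$ groups of $\lfloor m/n\rfloor$ clients. Each group is a fraction $\pi\in[1/(2n),1/n]$ of all clients. Clients in group $j$ receive
$$F+\sum_s\omega_s(y)\,\phi_j(x_s),$$
and the remaining clients receive $F$. The average loss is $F$. At most one gate is open at any point and $W\ge1$, so the required global bounds hold with absolute constants. The dimension is $1+Nn$.

**The clock.** The instance is invariant under permuting the groups together with the coordinates of every block. Hence the server's position, offset and level are constant within each block. For the same reason, all grouped clients follow the same local clock trajectory.

We claim that every query in the first $T_1$ rounds satisfies
$$\|\Pi x_s\|\le1\ \text{ for all }s,\qquad\partial_yF_i\in[-3g_0/2,\,-g_0/2].\tag{16}$$
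We argue by induction over the queries. Where $\|\Pi x_s\|\le1$, the block gradient of group $j$ is
$$f_\mu'(x_s)+4\omega_s(y)\,(e_j-\mathbf 1/n),\tag{17}$$
which has norm at most $5$. By (3) and (5), the next query has $\|\Pi x_s\|\le5h/\eta_g\le1/(16r)$. If $K=1$, every query has $\Pi x_s=0$. In either case, the gate contributes at most
$$\frac2W\cdot\frac4{16r}=\frac{g_0}2$$
to the absolute value of the clock derivative.

The clock level therefore stays at one, and the earlier instances of (16) give
$$\tfrac12g_0H(t)\le y^t-y^{t-1}\le\tfrac32g_0H(t).\tag{18}$$
By (3) and $H(t+1)=\beta H(t)+h$, all clock queries of round $t$ lie in $[y^t,y^t+2\nu]$. They are at most $2\nu(t+1)\le2\nu T_1$, where $U'=-g_0$. This completes the induction.

Concavity and (18) give $y^{T_1}\ge\nu T_1/4$, so the clock crosses every gate. Fix $s$, and let $t_0$ be the first round with a query beyond $Y_s$. Then $y^{t_0}\ge Y_s-2\nu$ and $t_0+1\ge T_1/16$. From round $t_0$ onward, each clock increment lies in $[\nu/32,2\nu]$. Consequently,
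$$I_s=\{t<T_1:\ Y_s+W\le y^t\le Y_s+2W-2\nu\}$$
consists of at least $M/3$ consecutive rounds, all in $[t_0,t_0+64M]$. Every query in these rounds has $\omega_s=1$.

**The force on a block.** Before round $t_0$, block $s$ is at rest at zero and has level one. Fix its coordinate $j$. By (17), only group $j$ can have gradients larger than one there, and its records are at most $5$. By (4), up to round $t_0+64M$ we have
$$(\ell^t)^2\le1+25\cdot64M/n=1.16,\qquad P^t\ge0.9.$$

The second terms of (17) cancel when summed over the groups, because the groups share a clock trajectory. All other clients have $Q=1$ in this coordinate. Let $\mathbf m'_\tau\ge0$ be the part of group $j$'s momentum generated by the second term of (17). The force then satisfies
$$-p^t\ \ge\ P^t\Big(\frac\pi Z\sum_\tau(1-Q_\tau)\,\mathbf m'_\tau-\mu\Big),\tag{19}$$
where $Q_\tau$ belongs to group $j$. In particular, the force is always at least $-\mu$.

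For $t\in I_s$, every gradient of group $j$ in this coordinate is at least $3.9$, and $\mathbf m'_\tau\ge3.9(1-\beta_1^\tau)$. For $\tau\ge K/2$ we have $1-\beta_2^\tau\ge(1-\beta_2^K)/2$, so
$$Q_\tau^2\le\frac{1.16}{3.9^2/2}<\frac14 .$$
Also, $\sum_{\tau\ge K/2}(1-\beta_1^\tau)\ge Z/2$. Thus (19) gives
$$-p^t\ge0.9\Big(\frac{3.9}{8n}-\mu\Big)\ge\frac1{3n}\qquad(t\in I_s).$$

**The resulting gradient.** Let $t$ be one of the last $\lceil|I_s|/2\rceil$ rounds of $I_s$. It is immediately preceded by at least $M/7$ rounds of $I_s$. Using (15), concavity, and $H(64M)\le64H(M)$, we obtain
$$x_{s,j}^t\ge\frac1{3n}\cdot\frac{MH(M)}{98}-4096\,\mu MH(M)\ge\frac{MH(M)}{400n}\ge\mu.$$
The last step uses $MH(M)\ge r$.

All $n$ coordinates of block $s$ therefore have true gradient $\mu$ during at least $M/6$ rounds. Summing over the blocks,
$$\sum_{t<T_1}\|\nabla F(x^t)\|^2\ge N\cdot\frac M6\cdot n\mu^2\ge c_0Br.$$
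This proves Lemma A.2. ∎

#### A.4.4 Rescaling

Put $\vartheta=L/(C_0\ell_0)$, and replace each normalized loss by $x\mapsto(\ell_0/\vartheta)F_i(\vartheta x)$. FedLADA with parameters $(\ell_0,\gamma)$ on the new instance corresponds to FedLADA with parameters $(1,\gamma\ell_0\vartheta)$ on the normalized one. We apply Lemma A.2 to the latter tuning.

Take a direct sum of $R$ copies, with
$$R=\lfloor\sigma_g^2/(C_0\ell_0)^2\rfloor,\qquad B=\lfloor L\Delta/\sigma_g^2\rfloor.$$
Both integers are positive by (2), and $RB\ell_0^2$ is within a constant factor of $L\Delta$. The algorithm acts coordinatewise, so the copies evolve independently. The direct sum has

- smoothness at most $L$ and $\ell_\infty$ gradient bound $C_0\ell_0\le G$;
- heterogeneity at most $C_0\ell_0\sqrt R\le\sigma_g$;
- initial gap at most $C_0^2RB\ell_0^2/L\le\Delta$.

Choose $r=\lfloor c'\Lambda\rfloor$ for a small absolute constant $c'$. Then
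$$10^4r^2\le m,\qquad24Br^3\le T,\qquad C_0RBr^3\le d,$$
and $r\ge7$ when $C$ is large enough. Pad with unused coordinates to reach dimension $d$. Lemma A.2 gives
$$T\mathcal E_T\ge c_0RB\ell_0^2\,r\ge c\,L\Delta\,\Lambda.\qquad∎$$
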